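\documentclass[envcountsame]{llncs}
\usepackage{amsfonts,amsmath}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\E}[1]{{\mathbb{E}}\left[{#1}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\M}[2]{\mathbb{M}_{#1}\left[{#2}\right]}
\newcommand{\ind}[1]{\mathbf{1}\{{#1}\}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\vtwo}{V_{(2)}}
\newcommand{\vthree}{V_{(3)}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Lower Bounds on Revenue of First Price Auctions with Correlated
Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We bound the revenue of the single item first price auction, with no
reserve, in terms of the second highest value $\vtwo$, the price that a
second price auction would collect. Bidders know their own values. The
values may be arbitrarily correlated, and bidders may have any further
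information about each other. In every Bayes--Nash equilibrium, the
geometric expectation of the winning bid is at least $\frac14$ of the
geometric expectation of $\vtwo$, and $\frac14$ is the best constant. The
expected revenue is at least $(1-\ln 2)\,\mathbb{E}[\sqrt{\vtwo}]^2$.
Conversely, every distribution of a positive $\vtwo$ arises in a market that
has an equilibrium with revenue at most $\mathbb{E}[\sqrt{\vtwo}]^2$. This
determines the worst case revenue, given the distribution of $\vtwo$, within
a factor of $3.26$.

When the values are independent, the revenue is at least $1-\ln 2$ times the
expected third highest value, whatever the bidders know. For three or more
i.i.d.\ atomless values this is tight up to a universal constant. Finally,
recruiting an independent copy of any market guarantees a constant fraction
of the geometric expectation of its highest value in every equilibrium.
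\end{abstract}

\section{Introduction}

Consider a seller who has been running second price auctions for a single
item and now moves to a first price auction. Her records give her the
distribution of the price she used to collect, which is the second highest
value $\vtwo$. She does not know how the values are correlated, what the
bidders know about each other, or which equilibrium they will play. How much
revenue can she count on? If the values are i.i.d.\ and the bidders know
nothing else, revenue equivalence~\cite{M81} says that she loses nothing.
Without these assumptions she can lose almost everything, so a guarantee
must depend on the shape of the distribution.

Sivan, Syrgkanis and Tamuz~\cite{SST12} proposed stating guarantees for
correlated values in terms of the geometric expectation
$\geo{X}=\exp(\E{\ln X})$. They showed that one posted price earns
$\frac1e\geo{\vmax}$, where $\vmax$ is the highest value. Their mechanisms
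have dominant strategies, so correlation does not affect behavior. In a
first price auction, correlation and information determine the bids. We show
that guarantees of the same kind still hold, and that they describe the
worst case. Throughout, each bidder knows his own value, there is no
reserve, and $P$ is the winning bid in an arbitrary Bayes--Nash equilibrium.

\paragraph{A quarter of the geometric expectation.}
For any number of bidders, any joint distribution of values and any further
information,
\[
\geo{P}\ \ge\ \tfrac14\,\geo{\vtwo}.
\]
The constant cannot be improved, even for two symmetric bidders who observe
only their own values. Read in the other direction, the inequality lets one
bound the second highest value from winning bids alone, with no model of
what the bidders know about each other.

\paragraph{Worst case revenue for every price distribution.}
Fix any distribution for a positive $\vtwo$, and consider all markets and
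equilibria consistent with it. We prove that
\[
(1-\ln 2)\,\E{\sqrt{\vtwo}}^2\ \le\ \inf \E{P}\ \le\ \E{\sqrt{\vtwo}}^2 .
\]
So a single number answers the seller's question within a factor of $3.26$,
for every distribution and with no regularity condition. We do not determine
the best constant on the left, but show that it lies between
$1-\ln2\approx0.307$ and $\frac13$.

\paragraph{The role of the geometric expectation.}
Both results belong to one family. For every $r\ge0$, the worst case power
mean of order $r$ of the first price is within a factor of $4$ of the power
mean of order $r/(1+r)$ of the second price. The map $r\mapsto r/(1+r)$
fixes only $r=0$. Hence, among power means of nonnegative order, the
geometric expectation is the only one for which the first price is always at
least a constant fraction of the second.

\paragraph{Independent values and the third highest value.}
If the values are independent, but not necessarily identically distributed,
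then $\E{P}\ge(1-\ln2)\E{\vthree}$ under any information, where $\vthree$ is
the third highest value. For $n\ge3$ i.i.d.\ atomless values we construct
information under which $\E{P}=O(\E{\vthree})$. Thus in the textbook model,
and up to constant factors, information can lower the revenue from the
second highest value to the third, and no further.

\paragraph{First price auction with additional bidders.}
It is shown in~\cite{SST12} that a second price auction on two independent
copies of a market earns $\frac2e\geo{\vmax}$ when bidders are truthful. We
show that a first price auction on the two copies earns at least
$0.166\,\geo{\vmax}$ in every equilibrium, even if bidders have information
about both copies.

\subsubsection{Related Work.}
The use of the geometric expectation in revenue bounds is due to
Tamuz~\cite{T13} for one buyer and to Sivan et al.~\cite{SST12} for many.
Revenue equivalence is known to fail under affiliation~\cite{MW82},
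asymmetry~\cite{MR00}, and signals about opponents~\cite{FM06}. Syrgkanis
and Tardos~\cite{ST13} bound the welfare of the first price auction for
correlated values. Hartline, Hoy and Taggart~\cite{HHT14} bound its revenue
for independent regular values, using reserves or duplicate bidders. Feldman,
Lucier and Nisan~\cite{FLN16} and Ipsen and Skoulakis~\cite{IS26} study
correlated equilibria when the values are commonly known, and
Zhang~\cite{Z26} studies revenue guarantees for coarse equilibria.

The closest work is by Bergemann, Brooks and Morris~\cite{BBM17}. For a
symmetric prior they find the exact minimum revenue over all information
structures, including those in which bidders do not know their own values.
The deviation we use, raising all low bids to a fixed level, is theirs. We
apply it separately to each value, and use the fact that different values
must share a total winning probability of one. For bidders who know their
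values, the minimum revenue has to our knowledge been characterized only for
binary values~\cite{BBM13}. We determine it up to constants for a given
distribution of $\vtwo$ and for i.i.d.\ atomless priors with $n\ge3$. The
problem for an arbitrary given joint prior remains open.

Knowing one's own value matters. For two bidders the bound of~\cite{BBM17}
is $\int_0^1(u^{-1/2}-1)Q(u)\,du$, where $Q$ is the quantile function of
$\vtwo$. This beats ours by a constant factor when $\vtwo$ is concentrated,
but can be smaller by an unbounded factor. For the tail $x^{-1/2}$ truncated
at $h$ it is $\Theta(\log h)$, while ours is $\Theta(\log^2h)$. For more
bidders it depends on the average losing value, and so deteriorates as weak
bidders are added. Also, with an unknown common value $V$ and $Q(u)=u^m$,
their two bidder equilibrium has $P=V/(2m+1)$. So no constant bound on
$\geo{P}/\geo{\vtwo}$ holds in that model.

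\section{Definitions and Main Theorem}\label{sec:main}

One item is sold to $n\ge2$ risk neutral bidders. A \emph{market} is a joint
distribution of values $V_1,\dots,V_n\ge0$ and signals $T_1,\dots,T_n$, in
which $T_i$ determines $V_i$. Any private randomization is included in
$T_i$. Bidder $i$ submits a bid $B_i\ge0$ that depends on $T_i$. A highest
bidder wins and pays his bid $P$, with ties broken by any rule. The bids
form an \emph{equilibrium} if, almost surely, each $B_i$ maximizes bidder
$i$'s expected utility given $T_i$. Our lower bounds apply to every
equilibrium that exists. We write $V_{(j)}$ for the $j$th highest value, and
$U$ for a uniform random variable on $(0,1)$ that is independent of
everything else.

\begin{definition}
For $X\ge0$ and $r\ne0$, the power mean of order $r$ is
$\M{r}{X}=\E{X^r}^{1/r}$. The mean of order $0$ is the geometric expectation
$\M{0}{X}=\geo{X}=\exp(\E{\ln X})$, taken to be $0$ if the negative part of
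$\ln X$ is not integrable.
\end{definition}

Power means are nondecreasing in $r$. In particular
$\geo{X}\le\mathbb{E}[\sqrt X]^2\le\E{X}$, and the gaps between these three
numbers measure the spread of $X$.

\begin{example}
Let $\P{\vtwo>x}=x^{-m}$ for $x\ge1$. The second price auction earns
$\frac{m}{m-1}$ when $m>1$, while
$\mathbb{E}[\sqrt{\vtwo}]^2=\big(\frac{2m}{2m-1}\big)^2$ when $m>\frac12$.
At $m=1$, the equal revenue distribution, the second price auction has
infinite revenue. By Theorems~\ref{thm:main} and~\ref{thm:every}, the worst
case revenue of the first price auction is then between $1.22$ and $4$. It
becomes infinite only when $m\le\frac12$.
\end{example}

\begin{theorem}[Main Theorem]\label{thm:main}
In every equilibrium of every market, and for every $r\ge0$,
\[
\M{r}{P}\ \ge\ \M{r}{\frac{U}{1+U}}\cdot\M{r/(1+r)}{\vtwo}.
\]
In particular,
\[
\geo{P}\ge\tfrac14\,\geo{\vtwo}
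\qquad\text{and}\qquad
\E{P}\ge(1-\ln2)\,\E{\sqrt{\vtwo}}^2 .
\]
\end{theorem}

A loser will pass up a low price only if bidders with his value often win,
because then a higher bid is costly. The next lemma makes this precise. Let
$W$ be the value of the winner and $Y$ the highest value among the losers.
The allocation need not be efficient, but we always have $W\le\vmax$ and
$\vtwo\le Y\le\vmax$.

\begin{lemma}\label{lem:key}
In every equilibrium there is a Borel function $w\ge0$ such that:
\begin{enumerate}
\item $\E{g(Y)w(Y)}\le\E{g(W)}$ for every Borel $g\ge0$. In particular
$\E{w(Y)}\le1$.
\item Conditional on $Y$, the price $P$ first order stochastically dominates
$Y\cdot\frac{U}{U+w(Y)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $b>0$ and a Borel set $A\subseteq(b,\infty)$. Let bidder $i$ deviate to
$\max\{B_i,b\}$ whenever $V_i\in A$. If he was winning, he still wins and
pays at most $b$ more. If he was losing and $P<b$, he now wins and gains
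$V_i-b$. If he was losing and $P\ge b$, he is no worse off, since $V_i>b$.
The deviation is not profitable, so
\begin{equation}\label{eq:dev}
\E{(V_i-b)\,\ind{V_i\in A,\ i\text{ loses},\ P<b}}
\ \le\ b\,\P{V_i\in A,\ i\text{ wins}}.
\end{equation}
Sum over $i$, and keep only the highest valued loser on the left:
\begin{equation}\label{eq:sum}
\E{(Y-b)\,\ind{Y\in A,\ P<b}}\ \le\ b\,\P{W\in A}.
\end{equation}

Take the Lebesgue decomposition of the law of $W$ with respect to the law of
$Y$. Let $w$ be the density of the absolutely continuous part, and let $N$
be a set with $\P{Y\in N}=0$ that carries the singular part. The first claim
is immediate. For $A$ disjoint from $N$, the right side of~\eqref{eq:sum}
equals $b\,\E{w(Y)\ind{Y\in A}}$. Since $A$ is otherwise arbitrary,
\[
\P{P<b\mid Y}\ \le\ \frac{b\,w(Y)}{Y-b}
\qquad\text{almost surely on }\{Y>b\}.
\]
This holds simultaneously for all rational $b$, and hence by left continuity
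for all $b\in(0,Y)$. For constants $0<b<y$ and $w\ge0$,
\[
\P{\frac{yU}{U+w}<b}=\min\left\{1,\frac{bw}{y-b}\right\},
\]
and $yU/(U+w)$ never exceeds $y$. The second claim follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
For $w\ge0$ define
\[
\phi_r(w)=\M{-r}{1+\frac wU}=\frac{1}{\M{r}{U/(U+w)}}.
\]
This function is finite and nondecreasing, with $\phi_r(0)=1$. It is concave,
because power means of order at most $0$ are concave on positive random
variables (the reverse Minkowski inequality). Let $Z=\phi_r(w(Y))$. By
Jensen's inequality and the first part of Lemma~\ref{lem:key},
$\E{Z}\le\phi_r(1)$. By the second part, conditioning on $Y$,
\begin{equation}\label{eq:YZ}
\M{r}{P}\ \ge\ \M{r}{Y/Z}.
\end{equation}
For $r>0$ let $s=r/(1+r)$. Then $\frac1s=\frac1r+1$, and H\"older's
inequality gives
\[
\M{s}{\vtwo}\le\M{s}{Y}\le\M{r}{Y/Z}\,\E{Z}\le\M{r}{P}\,\phi_r(1).
\]
For $r=0$ we may assume $\geo{\vtwo}>0$. Since $\ln Z$ is integrable, the
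same chain holds with
$\geo{Y}=\geo{Y/Z}\,\geo{Z}\le\geo{Y/Z}\,\E{Z}$ in place of H\"older's
inequality. The two special cases follow from
\[
\int_0^1\ln\frac{u}{1+u}\,du=-\ln4,
\qquad
\int_0^1\frac{u}{1+u}\,du=1-\ln2 .
\]
\qed
\end{proof}

Since $\mathbb{E}[\sqrt X]^2\ge\geo{X}$, we obtain an approximate form of
revenue equivalence that depends only on how concentrated the second price
is.

\begin{corollary}
If $\E{\vtwo}<\infty$ and $\geo{\vtwo}=c\,\E{\vtwo}$, then every equilibrium
of the first price auction earns at least $(1-\ln2)\,c$ times the revenue of
the truthful second price auction.
\end{corollary}

\section{Applications to Revenue Guarantees}

\paragraph{Replicating the market.}
Suppose the seller recruits a second set of bidders whose value profile is
an independent copy of the first. We allow arbitrary signals about all $2n$
values.

\begin{corollary}
Every equilibrium of the first price auction on the two copies has revenue
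at least $\frac{4(1-\ln2)}{e^2}\geo{\vmax}\ge0.166\,\geo{\vmax}$, where
$\vmax$ is the highest value in one copy.
\end{corollary}
\begin{proof}
Let $Q$ be the quantile function of $\vmax$. The second highest of the $2n$
values is at least the smaller of the two maxima. As in~\cite{SST12},
Jensen's inequality shows that the expected square root of this minimum is
\[
\int_0^12(1-u)\sqrt{Q(u)}\,du
\ \ge\ \exp\left(\int_0^1\ln\big(2(1-u)\big)\,du\right)\sqrt{\geo{\vmax}}
\ =\ \frac2e\sqrt{\geo{\vmax}} .
\]
Now apply Theorem~\ref{thm:main}. \qed
\end{proof}

\paragraph{Using the highest value as well.}
Bidders with value above $x$ can win only when $\vmax>x$. This gives a
second bound. The second price auction earns $\int_0^\infty\P{\vtwo>x}dx$,
and the bound discounts each level $x$ by $\P{\vtwo>x\mid\vmax>x}$. We read
$0/0$ as $0$.

\begin{theorem}\label{thm:two}
In every equilibrium of every market,
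\[
\E{P}\ \ge\ (1-\ln2)\int_0^\infty\frac{\P{\vtwo>x}^2}{\P{\vmax>x}}\,dx .
\]
\end{theorem}
\begin{proof}
Fix $T>0$, and let $J\le T$ be the integral restricted to $[0,T]$. Put
$\rho(x)=\P{\vtwo>x}/\P{\vmax>x}$ for $x\le T$ and $\rho(x)=0$ for $x>T$.
Let $\lambda(v)=\int_0^v\rho(x)^2dx$. Then $\lambda$ is nondecreasing and
$\E{\lambda(\vmax)}=J$. By Cauchy--Schwarz,
$\sqrt{v\lambda(v)}\ge\int_0^v\rho(x)\,dx$, and therefore
\[
\E{\sqrt{Y\lambda(Y)}}\ \ge\ \int_0^\infty\rho(x)\,\P{\vtwo>x}dx\ =\ J .
\]
A supporting line of the concave function $\phi_1$ at $1$ gives
$\phi_1(w)\le\alpha+\beta w$, with $\alpha,\beta\ge0$ and
$\alpha+\beta=\phi_1(1)$. Let $Z=\phi_1(w(Y))$. By Lemma~\ref{lem:key},
\[
\E{\lambda(Y)Z}\le\alpha\E{\lambda(Y)}+\beta\E{\lambda(W)}\le\phi_1(1)J .
\]
Cauchy--Schwarz and~\eqref{eq:YZ} now give
$J^2\le\E{Y/Z}\E{\lambda(Y)Z}\le\E{P}\phi_1(1)J$ whenever $J>0$. Thus
$\E{P}\ge(1-\ln2)J$. Let $T\to\infty$. \qed
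\end{proof}

\begin{corollary}\label{cor:third}
If $n\ge3$ and the values are independent, then under any signals every
equilibrium has $\E{P}\ge(1-\ln2)\,\E{\vthree}$.
\end{corollary}
\begin{proof}
The number of values above $x$ is a sum of independent Bernoulli variables.
Convolution preserves log-concavity of sequences without internal zeros, so
the distribution of this number and its tail sums are log-concave. Hence
$\P{\vtwo>x}^2\ge\P{\vmax>x}\P{\vthree>x}$. Integrate and apply
Theorem~\ref{thm:two}. \qed
\end{proof}

\paragraph{Several units and thicker markets.}
Suppose $k$ identical units go to the $k$ highest bids, each bidder wants
one unit, and winners pay their bids. Let $P$ be the lowest winning bid.

\begin{corollary}
If $j\ge1$ and $n\ge k+j$, then every equilibrium satisfies
$\M{r}{P}\ge\M{r/(1+r)}{V_{(k+j)}}/\phi_r(k/j)$ for all $r\ge0$. In
particular, for one unit,
$\geo{P}\ge j(j+1)^{-1-1/j}\,\geo{V_{(j+1)}}$, and this constant tends to
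$1$ as $j\to\infty$.
\end{corollary}
\begin{proof}
Inequality~\eqref{eq:dev} holds unchanged. Let $W$ be the value of a
uniformly random winner. Let $Y$ be the value of a bidder chosen uniformly
among the $j$ highest valued losers, so that $Y\ge V_{(k+j)}$.
Then~\eqref{eq:sum} holds with its right side multiplied by $k/j$. The
proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:main} go through with
$\E{w(Y)}\le k/j$. Finally, $\phi_0(w)=(1+w)^{1+w}/w^w$. \qed
\end{proof}

\paragraph{Risk averse bidders.}
All the lower bounds also hold if bidder $i$ gets $u_i(V_i-B_i)$ from
winning and $0$ from losing, where $u_i$ is concave and strictly increasing,
$u_i(0)=0$, and $u_i$ is known to him. Indeed, for $B_i<b<V_i$ concavity
gives
\[
u_i(V_i-B_i)-u_i(V_i-b)\ \le\ b\cdot\frac{u_i(V_i-b)}{V_i-b}.
\]
Dividing his equilibrium condition given $T_i$ by $u_i(V_i-b)/(V_i-b)$ and
taking expectations yields~\eqref{eq:dev}.

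\section{Equilibria with Low Revenue}

We now construct matching examples. Bidders are risk neutral, nobody bids
above his value, and the strategies are equilibria under every tie breaking
rule.

We use a standard device for supporting a price~\cite{B03}. For $0<c<v$, a
bidder \emph{guards $c$ against $v$} if he bids uniformly on $[c-\eta,c]$,
where $\eta=\min\{c,v-c\}$. The function $(v-b)(b-c+\eta)$ is nondecreasing
on this interval. Hence
\begin{equation}\label{eq:guard}
(v-b)\,\P{\text{the guard bids at most }b}\ \le\ v-c
\qquad\text{for all }b\le c .
\end{equation}

Our building block is a market in which one bidder does not know whether he
faces a stronger opponent. Its equilibrium is a variant of the familiar
mixed equilibria for two types~\cite{MR85}.

\begin{lemma}\label{lem:block}
Let a \emph{low} and a \emph{high} value profile have probabilities
$p_0,p_1>0$, with $p_0+p_1=1$. Bidder $A$ has value $v$ in both. In the low
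profile, the highest other value is $y\in(0,v)$. In the high profile, a
bidder $B$ has value $v'>v$, and the highest remaining value is $z\in[0,v)$,
with $z=0$ if $n=2$. Everyone except $A$ observes the profile. Put
\[
a=p_0y+p_1v,\qquad \delta=\frac{a-y}{v'-y}\le p_1 .
\]
There is an equilibrium in which $P\le\max\{a,z\}$ in the high profile. In
the low profile it has $P\le a$ always, and $P=y$ with probability at least
$1-\delta$.
\end{lemma}
\begin{proof}
In the low profile, a bidder with value $y$ guards $y$ against $v$. In the
high profile, if $z>0$, a bidder with value $z$ guards $z$ against $v'$.
Apart from the guards, $A$, and $B$ in the high profile, everyone bids $0$.
We will have $A$ bid at least $y$, and $B$ bid at least $m=\max\{y,z\}$ in
the high profile. So the guards and the zero bidders lose almost surely and
cannot gain by deviating. Note that $v-a=p_0(v-y)$.

Suppose first that $z\ge a$. Let $A$ bid $y$ and $B$ bid $z$. Bidder $A$
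earns $p_0(v-y)$. A bid below $z$ can win only in the low profile and earns
no more, by~\eqref{eq:guard}. A bid of at least $z$ earns at most $v-a$.
Bidder $B$ wins at price $z$, and by~\eqref{eq:guard} gains nothing from a
lower bid.

Now suppose that $z<a$, so $m<a$. On $[m,a]$ let $A$ and $B$ use the
distribution functions
\[
H_A(b)=\frac{v'-a}{v'-b},\qquad H_B(b)=\frac{p_0(b-y)}{p_1(v-b)} .
\]
Both equal $1$ at $a$. Bidder $A$ places the mass $H_A(m)$ at $y$. Bidder
$B$ places the mass $H_B(m)$ at $m$, and this mass is positive only if
$z>y$.

Bidder $A$ earns $p_0(v-y)$ at $y$, and
$(v-b)(p_0+p_1H_B(b))=p_0(v-y)$ at every $b\in(m,a]$. He earns at most this
at $m$, between $y$ and $m$, above $a$, and, by~\eqref{eq:guard}, below $y$.

Bidder $B$ earns $(v'-b)H_A(b)=v'-a$ at every $b\in(m,a]$, and less above
$a$. If $z>y$, he also earns $v'-a$ at $m=z$, and by~\eqref{eq:guard} a
lower bid earns at most $(v'-z)H_A(m)=v'-a$. If $z\le y$, a bid below $m=y$
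loses, and the bid $m$ earns at most $v'-a$.

So this is an equilibrium. Bidder $A$ bids above $y$ with probability
$(a-m)/(v'-m)\le\delta$. \qed
\end{proof}

\paragraph{Every distribution of the second price.}
The constant $\M{r}{U/(1+U)}$ in Theorem~\ref{thm:main} is at least
$\frac14$. The next theorem therefore shows that the main theorem is tight
within a factor of $4$ for every distribution and every $r\ge0$, and within
a factor of $3.26$ for expected revenue.

\begin{theorem}\label{thm:every}
Let $S$ be a positive random variable, $r\ge0$ and $n\ge2$. There is a
market with $n$ bidders in which $\vtwo$ is distributed as $S$, and which
has an equilibrium with $\M{r}{P}\le\M{r/(1+r)}{S}$.
\end{theorem}
\begin{proof}
We use two bidders. Any others have value $0$ and bid $0$. If $r=0$, or if
the right side is infinite, give both bidders the value $S$ and let them bid
it. Otherwise let $s=r/(1+r)$ and $\mu=\E{S^s}<\infty$.

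Every distribution with mean $\mu$ is a mixture of distributions with mean
$\mu$ that are supported on at most two points~\cite[Chapter 14]{K02}. Apply
this to $S^s$, draw a component of the mixture, and announce it to the
bidders. It suffices to construct, for each component, an equilibrium with
$\E{P^r}\le\mu^{1+r}$, because $\mu^{(1+r)/r}=\M{s}{S}$.

If the component is the point mass at $\mu$, both bidders have value
$\mu^{1/s}$ and bid it. Then $P^r=\mu^{1+r}$.

Otherwise the component puts probabilities $p_0,p_1$ on points
$0<\xi_0<\mu<\xi_1$. Apply Lemma~\ref{lem:block} with $y=\xi_0^{1/s}$,
$v=\xi_1^{1/s}$ and $z=0$. The second highest value is $y$ in the low
profile and $v$ in the high one, as required. Since $1/s=1+1/r$,
\[
a=p_0\xi_0^{1+1/r}+p_1\xi_1^{1+1/r}\le\mu\,\xi_1^{1/r},
\qquad
y^r=\xi_0^{1+r}<\mu^r\xi_0 .
\]
Choose $v'>v$ large enough that $\delta a^r\le p_0(\mu^r\xi_0-y^r)$. Then
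\[
\E{P^r}\le p_0y^r+\delta a^r+p_1a^r\le\mu^r(p_0\xi_0+p_1\xi_1)=\mu^{1+r}.
\]
\qed
\end{proof}

\begin{remark}
The constant $1-\ln2$ in Theorem~\ref{thm:main} cannot be raised above
$\frac13$. In Lemma~\ref{lem:block} take $n=2$, $y=1$, $v=x^2$, $v'=x^3$ and
$p_1=2/x$, and let $x\to\infty$. Then $a\sim2x$ and $\delta a\to0$, and
$B$'s bid divided by $a$ becomes uniform on $[0,1]$. So $\E{P}\to3$, while
$\mathbb{E}[\sqrt{\vtwo}]^2\to9$.
\end{remark}

\paragraph{Identically distributed independent values.}
Here the prior is fixed and we choose only the information. Together with
Corollary~\ref{cor:third}, the next theorem shows that the worst case
revenue is $\Theta(\E{\vthree})$. We have not optimized the constant.

\begin{theorem}
Let $n\ge3$ values be i.i.d.\ with a continuous distribution function $F$.
There are signals and an equilibrium with $\E{P}\le121\,\E{\vthree}$.
\end{theorem}
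\begin{proof}
Choose $t$ with $F(t)=1-1/n$. If $\vmax\le t$, announce the profile. The
highest bidder bids $\vtwo$, the second highest guards this price against
$\vmax$, and the others bid $0$. This is an equilibrium with $P\le t$.

Call a profile \emph{low} if $\vtwo\le t<\vmax$, and then let $A$ be its
highest bidder. Call it \emph{high} if $\vtwo>t$, and then let $A$ be its
second highest bidder. Given the identity of $A$ and his value $v>t$, let
$p_0(v)$ and $p_1(v)$ be the probabilities of the two kinds. Since
$F(t)^{n-1}\ge1/e$,
\begin{equation}\label{eq:odds}
p_1(v)\le\frac{p_1(v)}{p_0(v)}
=\frac{(n-1)(1-F(v))F(v)^{n-2}}{F(t)^{n-1}}\le e(n-1)(1-F(v)).
\end{equation}

Draw a second profile, of the other kind, from its conditional distribution
given $A$ and $v$. Announce the low and the high profile, and tell everyone
except $A$ which one is real. Given the announcement, the high profile is
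real with probability $p_1=p_1(v)$. Almost surely we are in the setting of
Lemma~\ref{lem:block}, with $y\le t$ and $a\le t+p_1v$. The conditional
revenue is at most
\[
p_0y+\delta a+p_1(a+z)\ \le\ 2t+p_1z+2p_1^2v .
\]
In a high profile $z=\vthree$ and $v=\vtwo$. Averaging and
using~\eqref{eq:odds},
\[
\E{P}\le2t+\E{\vthree}+2e(n-1)\,\E{(1-F(\vtwo))\,\vtwo}.
\]
With respect to $dF$, the densities of $\vtwo$ and $\vthree$ are
$n(n-1)(1-F)F^{n-2}$ and $\frac12n(n-1)(n-2)(1-F)^2F^{n-3}$. Hence
\[
(n-1)\,\E{(1-F(\vtwo))\,\vtwo}\le\frac{2(n-1)}{n-2}\,\E{\vthree}
\le4\,\E{\vthree}.
\]
Also
\[
\P{\vthree>t}\ge\binom n3n^{-3}\Big(1-\frac1n\Big)^{n-3}\ge\frac1{18e},
\]
so $t\le18e\,\E{\vthree}$. Altogether
$\E{P}\le(1+44e)\E{\vthree}\le121\,\E{\vthree}$. \qed
\end{proof}

\paragraph{The constant one quarter.}
To approach $\frac14$, almost every loser must be deterred by the chance of
winning at a negligible price. We arrange this with a chain of beliefs like
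that of the electronic mail game~\cite{R89}.

\begin{theorem}
For every $\varepsilon>0$ there is a symmetric, finitely supported
distribution of two positive values with the following property. When each
bidder observes only his own value, there is a symmetric mixed equilibrium
with $\geo{P}\le(\frac14+\varepsilon)\geo{\vtwo}$.
\end{theorem}
\begin{proof}
Fix an integer $L\ge2$ and a number $K>2$. Let $v_0=\frac12$, and for
$1\le\ell\le L$ let $v_\ell=K^\ell$ and $a_\ell=K^{\ell-1}/2$. In state
$\ell\in\{0,\dots,L-1\}$, which has probability $p_\ell$, the values are
$v_\ell$ and $v_{\ell+1}$ in random order. Put
$h=(2K^2-K)/(2K^2-1)$, so that $0<1-h\le1/K$. Let $h_\ell=h$ for $\ell<L$
and $h_L=1$. Define the probabilities by
\[
\frac{p_{\ell-2}}{p_{\ell-1}}=\frac{K}{K-1}\,h_\ell
\qquad(2\le\ell\le L).
\]

A bidder of type $\ell$, that is, with value $v_\ell$, bids according to a
distribution function $H_\ell$. Type $0$ guards $a_1=v_0$ against $v_1$.
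Type $1$ has an atom of mass $h$ at $a_1$. The rest is given by
\begin{align*}
H_\ell(b)&=\frac{p_{\ell-2}}{p_{\ell-1}}\cdot
\frac{b-a_{\ell-1}}{v_{\ell-1}-b}
&&\text{on }[a_{\ell-1},a_\ell],\quad 2\le\ell\le L,\\
H_\ell(b)&=\frac{v_{\ell+1}-a_{\ell+1}}{v_{\ell+1}-b}
&&\text{on }[a_\ell,a_{\ell+1}],\quad 1\le\ell\le L-1 .
\end{align*}
Each formula equals $h_\ell$ at $a_\ell$, so these are distribution
functions. The only atom is that of type $1$, and ties have probability
zero.

Type $0$ always faces a bid of at least $v_0$ and cannot gain. For
$\ell\ge1$, the payoff of type $\ell$ from a bid $b\le v_\ell$ is
proportional to
\[
\Pi_\ell(b)=(v_\ell-b)\big(p_{\ell-1}H_{\ell-1}(b)+p_\ell H_{\ell+1}(b)\big),
\]
where the second term is absent if $\ell=L$. (A tie with the atom can only
lower the payoff.) Substituting the formulas gives
$\Pi_\ell(b)=p_{\ell-1}(v_\ell-a_\ell)$ throughout the support of $H_\ell$.

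Below the support, $\Pi_1$ is no larger by~\eqref{eq:guard}, and $\Pi_2=0$.
For $\ell\ge3$, $\Pi_\ell$ is nondecreasing there, because
$(v_\ell-b)/(v_{\ell-2}-b)$ increases in $b$. Above the support,
$H_{\ell-1}=1$, and $H_{\ell+1}$ is either $1$ or a constant times
$1/(v_{\ell+2}-b)$. Since $(v_\ell-b)/(v_{\ell+2}-b)$ decreases in $b$,
$\Pi_\ell$ is nonincreasing up to $v_\ell$. Higher bids earn at most $0$. So
we have an equilibrium.

Now let $K\to\infty$ with $L$ fixed. Then $p_\ell\to1/L$ for every state. In
state $0$, the ratio $P/\vtwo$ equals $1$ with probability $h$ and is at
most $K$ otherwise. So the limit superior of the conditional expectation of
$\ln(P/\vtwo)$ is at most $0$.

In state $\ell\ge1$ we have $\vtwo=v_\ell$. The bid of type $\ell$, divided
by $v_\ell$, is at most $\frac12$ and tends to $0$ in probability. The bid
of type $\ell+1$, divided by $v_\ell$, converges to the distribution
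function $u/(1-u)$ on $[0,\frac12]$, which is that of $U/(1+U)$. This ratio
exceeds $\frac12$ with probability at most $1/K$, and never exceeds $K/2$.
By Fatou's lemma, applied to $\ln\min\{P/\vtwo,\frac12\}$,
\[
\limsup_{K\to\infty}\ \E{\ln(P/\vtwo)\mid\text{state }\ell}
\ \le\ \E{\ln\frac U{1+U}}\ =\ -\ln4 .
\]
Therefore $\limsup_{K\to\infty}\geo{P}/\geo{\vtwo}\le4^{-(L-1)/L}$. Taking
$L$ and then $K$ large completes the proof. \qed
\end{proof}

\end{document}
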